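# Elemental characterizations of the Generalized Pareto Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

McRobie's elemental estimators of the tail parameter are exactly unbiased, at every sample size, for data from a Generalized Pareto Distribution (GPD). It is asked here whether this can happen for any other distribution. The answer depends on the span $J-I$ of the order statistics used. Among distributions in a domain of attraction, with absolutely continuous quantile function and integrable log-spacings, unbiasedness of a single elemental characterizes the GPD if and only if the span is at most four. Every longer elemental is also exactly unbiased for certain heavy-tailed distributions that oscillate about a power law. For span two, the sequence of expected values is shown to determine the distribution up to location and scale, with no domain of attraction or finite mean required.

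## 1 Introduction

The Generalized Pareto Distribution,
$$F(x)=1-\Big(1+\xi\,\frac{x-\mu}{\sigma}\Big)^{-1/\xi},$$
is the standard model for excesses over a high threshold. Let $X_1>\dots>X_N$ be an ordered random sample. McRobie (2013) introduced the location- and scale-invariant *elementals*
$$\hat\xi_{IJ}=(J-1)\log(X_I-X_{J-1})-(J-I-1)\log(X_I-X_J)-I\log(X_{I+1}-X_J),$$
where $I\ge1$ and $I+2\le J\le N$. He proved that for GPD data each has expectation exactly $\xi$, whatever the values of $\xi$ and $N$.

A tail parameter is defined for every distribution in an extreme value domain of attraction. This paper asks for which of these a given elemental remains exactly unbiased at all sample sizes. One might expect that only the GPD qualifies. This turns out to be true when the *span* $J-I$ is 2, 3 or 4, and false for every larger span.

Expectations are written $\langle\cdot\rangle$, and $e_{IJ}(N;F)$ denotes $\langle\hat\xi_{IJ}\rangle$ for a sample of size $N$ from $F$. Distributions are described by their quantile functions on the exponential scale,
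$$Q(y)=F^{-1}(1-e^{-y}),\qquad y>0 .$$
All distributions are assumed continuous, so that $Q$ is strictly increasing. They are also assumed to satisfy
$$\big\langle\,\big|\log|X-X'|\,\big|\,\big\rangle<\infty \tag{1}$$
for two independent observations, so that every log-spacing is integrable.

A distribution is called *regular* if, in addition, $Q$ is locally absolutely continuous. Every GPD is regular. So is any distribution with $\langle\log(1+|X|)\rangle<\infty$ and a bounded density which is positive on an interval and zero elsewhere.

The distribution *has tail parameter* $\xi$ if it lies in the corresponding domain of attraction. This means that, for some positive function $a$ and all $t$,
$$\frac{Q(y+t)-Q(y)}{a(y)}\to p(t):=\frac{e^{\xi t}-1}{\xi}\qquad(y\to\infty), \tag{2}$$
with $p(t)=t$ when $\xi=0$. Finally, a set of sample sizes $N\ge J$ is called *large* if the sum of their reciprocals diverges.

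## 2 Other characterizations

The expected order statistics determine a distribution with finite mean (Hoeffding, 1953), and the expected maxima already suffice (Chan, 1967; Konheim, 1971). Huang (1989) reviews such results, including the use of Müntz's theorem to thin out the sample sizes, a device which is borrowed here. Expected ranges do not determine even the location family (see Papadatos, 2017). All these expectations are linear in $Q$. The expectation of an elemental is not, and inverting the moment problem is only the first step.

The GPD is characterized by its linear mean residual life (Hall and Wellner, 1981). Many related results, including some which assume that a function of the excess has constant conditional expectation, reduce to the integrated Cauchy functional equation (Lau and Rao, 1982; Asadi, Rao and Shanbhag, 2001). The case of span two and $\xi=0$ below is a relative of these, with a logarithmic singularity in the kernel. In general the equation met here is nonlinear and can have oscillating solutions.

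The closest work is that of McRobie (2013) and of Oorschot, Segers and Zhou (2023). The "Pickands kernel" of the latter is the elemental $\hat\xi_{13}$, which they average over all subsamples of a given size. They show that the average is unbiased for the GPD, and they find its asymptotic bias under a second-order condition. Both papers establish that the GPD is sufficient for exact unbiasedness. Necessity does not appear to have been studied.

## 3 The unbiasedness equation

Put $m=J-I-1$. To the elemental $\hat\xi_{IJ}$ we attach a probability density on $t>0$, together with its Laplace transform:
$$k(t)=\frac{e^{-It}(1-e^{-t})^{m-1}}{B(I,m)},\qquad M(s)=\prod_{j=I}^{I+m-1}\frac{j}{j+s}.$$
The mean log-spacing at height $y$ is then defined as
$$\Lambda_F(y)=\int_0^\infty k(t)\log\big(Q(y+t)-Q(y)\big)\,dt .$$

**Proposition 1.** *Let $F$ and $\tilde F$ be continuous and satisfy Eqn. (1). If $e_{IJ}(N;F)=e_{IJ}(N;\tilde F)$ on a large set of sample sizes, then $\Lambda_F-\Lambda_{\tilde F}$ is constant almost everywhere. Conversely, if this difference is constant almost everywhere, the expectations agree for all $N\ge J$.*

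The proof is in Appendix 1. The GPD with tail parameter $\theta$ has $\Lambda(y)=\theta y+\text{const}$ and $e_{IJ}=\theta$. It follows that $e_{IJ}(N;F)=\theta$ for all $N$ in a large set if and only if, for some constant $c_0$,
$$\Lambda_F(y)=\theta y+c_0\quad\text{for almost all }y>0. \tag{3}$$

## 4 Short and long elementals

An *impostor* for $\hat\xi_{IJ}$ is a regular distribution $F$, other than a GPD, which has a tail parameter $\xi$ and satisfies $e_{IJ}(N;F)=\xi$ for every $N\ge J$.

**Theorem 1.** *The elemental $\hat\xi_{IJ}$ has an impostor if and only if $J-I\ge5$. More precisely:*

*(a) Let $F$ be regular with tail parameter $\xi$, and let $e_{IJ}(N;F)$ be constant on a large set of sample sizes. If $J-I\le4$, then $F$ is a GPD. For longer spans the same is true whenever $\xi<\xi_0$, for a constant $\xi_0=\xi_0(I,J)>0$.*

*(b) If $J-I\ge5$, there is an impostor with tail parameter $\xi$ for every sufficiently large $\xi$.*

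*(c) Fix any $\xi>0$ and $c>1$. If $J=\lceil cI\rceil$ and $I$ is sufficiently large, there is an impostor with tail parameter $\xi$.*

*The impostors in (b) and (c) have positive, decreasing, continuously differentiable densities on a half-line, and they are not GPD above any threshold.*

The proof of (b) does not say how large $\xi$ must be, and at span five it may be very large. Part (c) shows that every positive tail parameter is affected once longer elementals are used.

The threshold arises as follows. Take $\xi>0$ and $m\ge2$, and write $Q(y)=e^{\xi y}(1+\eta(y))$, so that $\eta=0$ is a Pareto distribution. The two distributions have the same $\Lambda$ when
$$\int_0^\infty k(t)\log\big(1+r_t\eta(y)\big)\,dt=0,\quad\text{where}\quad r_t\eta(y)=\eta(y+t)+\frac{\eta(y+t)-\eta(y)}{e^{\xi t}-1}. \tag{4}$$
Let $g(t)=k(t)/(1-e^{-\xi t})$, let $\hat g$ be its Laplace transform, and put $\kappa=\hat g(\xi)$. The linear part of Eqn. (4) is
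$$L\eta(y)=\int_0^\infty k(t)\,r_t\eta(y)\,dt=\int_0^\infty g(t)\eta(y+t)\,dt-\kappa\,\eta(y).$$
Thus $Le^{-sy}=\chi(s)e^{-sy}$, where
$$\chi(s)=\hat g(s)-\kappa=\sum_{n\ge0}M(s+n\xi)-\sum_{n\ge1}M(n\xi). \tag{5}$$
The zero at $s=\xi$ corresponds to a change of location. The outcome depends on whether there are others.

**Proposition 2.** *Let $m\ge2$ and $\xi>0$.*

*(i) Suppose that $\xi$ is the only zero of $\chi$ in $\operatorname{Re}s\ge0$. Then any regular distribution with tail parameter $\xi$ that satisfies Eqn. (3) is a GPD.*

*(ii) Suppose that $\chi(\alpha+i\omega)=0$ with $\alpha>0$ and $\omega\ne0$. Then for each small $\epsilon>0$ there is an impostor of the kind described in Theorem 1, with*
$$1-F(x)=x^{-1/\xi}\Big[1+\frac{\epsilon}{\xi}\,x^{-\alpha/\xi}\cos\Big(\frac{\omega}{\xi}\log x\Big)+o\big(x^{-\alpha/\xi}\big)\Big]. \tag{6}$$

Each of the $m$ factors of $M(s)$ turns through less than a right angle in the right half-plane. Three factors cannot bring the leading term of Eqn. (5) far enough round to produce a second zero, whereas five can. The case of four factors, which is span five, is decided by the remaining terms of the series.

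Appendix 3 locates the zeros. Appendix 4 proves Proposition 2(i) and Theorem 1(a), and Appendix 5 proves Proposition 2(ii) and Theorem 1(b, c).

The usual second-order conditions, such as Condition 3 of Oorschot, Segers and Zhou (2023), require the departure from the GPD to be eventually of one sign. They therefore exclude the tails in Eqn. (6), and bias expansions based on them cannot detect the threshold.

## 5 Identification

For the shortest elementals, neither of the distributions being compared need be a GPD, or have a tail parameter.

**Theorem 2.** *Let $F$ and $\tilde F$ be regular, with $e_{IJ}(N;F)=e_{IJ}(N;\tilde F)$ on a large set of sample sizes. If $J=I+2$, then $F$ and $\tilde F$ differ only in location and scale. The same holds for every span if both distributions are bounded above.*

The proof is in Appendix 2. In particular, the single sequence
$$\Big\langle\log\frac{(X_1-X_2)^2}{(X_1-X_3)(X_2-X_3)}\Big\rangle,\qquad N=3,4,5,\dots,$$
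determines the shape of any regular distribution, and is constant only for the GPD. This is an invariant counterpart of the Chan–Konheim theorem, with the logarithmic condition (1) in place of a finite mean. The sequence is also the expected value of the estimator of Oorschot, Segers and Zhou, regarded as a function of its block size. Theorem 2 thus supplies a converse to their Proposition 4.1.

### An example with a gap

Absolute continuity of $Q$ cannot simply be omitted from either theorem. The following distribution has a density and an exponential tail, but there is a gap in its support.

Let $\gamma$ be Euler's constant. The functions
$$l(t)=-\log t-\gamma,\qquad \nu(t)=\int_0^\infty\frac{t^{b-1}}{\Gamma(b)}\,db$$
have Laplace transforms $(\log s)/s$ and $1/\log s$ for $s>1$. Their convolution therefore satisfies $l*\nu=1$. The function
$$R(z)=\int_0^\infty\big(\log(x+z+1)+\gamma\big)e^{-x}\,dx$$
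is smooth, positive and increasing for $z\ge0$. Hence $\rho=R(0)\nu+R'*\nu$ is positive and locally integrable, and $l*\rho=R$.

Let $f$ be the density proportional to $e^{-x}$ on $x>0$, to $\rho(-1-x)$ on $-2<x<-1$, and to zero elsewhere. Then
$$\int_x^\infty\big(\log(x'-x)+\gamma\big)f(x')\,dx'=0$$
for almost every $x$ in the support. For $x>0$ this is Euler's integral for $\gamma$, and for $x=-1-z$ it reads $R(z)-(l*\rho)(z)=0$.

The positive part of $\log|X-X'|$ is integrable, so the identity shows that the negative part is too, and Eqn. (1) holds. For $(I,J)=(1,3)$ the identity says that $\Lambda_F=-\gamma$. By Proposition 1, $e_{13}(N;F)=0$ for all $N\ge3$, just as for the exponential distribution.

## 6 Summary

Among regular distributions with a tail parameter, exact unbiasedness of one elemental at all sample sizes has been shown to characterize the GPD precisely when the span is at most four. For every longer span, heavy-tailed impostors have been constructed. For span two, the expected values determine any regular distribution up to location and scale. It has not been decided whether, for spans three and four, a regular distribution outside every domain of attraction can have constant expected values.

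## Appendix 1: Proof that the expectations determine $\Lambda$

Write $X_j=Q(-\log G_j)$, where $G_1<\dots<G_N$ are uniform order statistics. Then $G_j$ has the $\mathrm{Beta}(j,N-j+1)$ density $b_j$. For $i<j$, the ratio $G_i/G_j$ is independent of $G_j$ and has the $\mathrm{Beta}(i,j-i)$ density $\beta_{i,j}$. The cancellation in Appendix 1 of McRobie (2013) is the identity
$$(J-I-1)\,\beta_{I,J}+I\,\beta_{I+1,J}=(J-1)\,\beta_{I,J-1},$$
and $k$ is the density of $-\log\phi$ when $\phi$ has density $\beta_{I,J-1}$. With $\lambda(u)=\Lambda_F(-\log u)$, it follows that
$$e_{IJ}(N;F)=(J-1)\int_0^1\lambda(u)\big(b_{J-1}(u)-b_J(u)\big)\,du .$$

By Eqn. (1) and Fubini's theorem, the integral defining $\Lambda_F$ converges absolutely almost everywhere, and $\lambda b_{J-1}$ and $\lambda b_J$ are integrable. Taking $N=J$ shows that $\lambda(u)u^{J-2}$ is integrable on $(0,1)$.

Let $n=N-J+1$. For a constant $C_N>0$,
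$$(J-1)(b_{J-1}-b_J)=C_N\big[(J-1)u^{J-2}(1-u)^n-n\,u^{J-1}(1-u)^{n-1}\big].$$
Put $P(u)=\int_0^u(\lambda-\tilde\lambda)(v)\,v^{J-2}dv$. Integrating the first term by parts gives
$$e_{IJ}(N;F)-e_{IJ}(N;\tilde F)=nC_N\int_0^1(1-u)^{n-1}\big[(J-1)P(u)-uP'(u)\big]\,du .$$

If this vanishes on a large set, Müntz's theorem shows that the integrable function in brackets is zero almost everywhere. Then $P$ is a multiple of $u^{J-1}$, so $\lambda-\tilde\lambda$ is constant almost everywhere. Conversely, a constant difference makes the bracket vanish. This proves Proposition 1. ∎

## Appendix 2: Identification

Our equations hold only almost everywhere, so some care is needed in choosing the points at which to use them. A point is called *good* if the equation under discussion holds there, with absolutely convergent integrals.

Let $f$ be locally absolutely continuous. A level $c$ is called *typical* for $f$ if all solutions of $f(y)=c$ are good, and each compact interval of the domain contains only finitely many of them. Almost every level is typical, because $f$ maps null sets to null sets and, by Banach's indicatrix theorem, takes almost every value finitely often on each compact interval.

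Under the hypotheses of Theorem 2, Proposition 1 allows us to rescale $\tilde F$ so that $\Lambda_F=\Lambda_{\tilde F}$ almost everywhere. Put
$$h=Q-\tilde Q,\qquad \ell(y,z)=\log\frac{Q(z)-Q(y)}{\tilde Q(z)-\tilde Q(y)}\quad(z>y).$$
Then $\ell(y,z)$ has the sign of $h(z)-h(y)$, and at good points
$$\int_0^\infty k(t)\,\ell(y,y+t)\,dt=0. \tag{7}$$
We must show that $h$ is constant.

**Lemma 1.** *For any span, if two regular distributions have $\Lambda_F=\Lambda_{\tilde F}$ almost everywhere and $h$ has a finite limit at infinity, then $h$ is constant.*

*Proof.* Otherwise $h$ takes a typical value $c$ different from its limit. Let $y$ be the last point with $h(y)=c$. This point is good, and $\ell(y,z)$ has one strict sign for all $z>y$. This contradicts Eqn. (7). ∎

Lemma 1 proves Theorem 2 for distributions that are bounded above.

Now let $J=I+2$, so that $k(t)=Ie^{-It}$. By Eqn. (7), at good points we may define
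$$V(y)=\int_y^\infty\ell^+(y,z)e^{-Iz}dz=\int_y^\infty\ell^-(y,z)e^{-Iz}dz,$$
where $\ell^\pm$ are the positive and negative parts. Suppose that $h$ is not constant. The argument resembles the $L^1$ contraction principle for conservation laws.

*Step 1. If $a<b$ are good and $h(a)$ is the maximum or the minimum of $h$ on $[a,b]$, then $V(a)\le V(b)$.*

Suppose it is the maximum. Then $\ell^+(a,z)=0$ for $a<z\le b$. For $z>b$, the ratio $e^{\ell(a,z)}$ is a weighted mean of $e^{\ell(a,b)}\le1$ and $e^{\ell(b,z)}$. Hence $\ell^+(a,z)\le\ell^+(b,z)$, and integration gives the claim. For a minimum, use $\ell^-$.

*Step 2. $V$ is bounded away from zero at all sufficiently large good points.*

Choose $a<a'$ at which $h$ takes two different typical values. The continuous function $\ell(a,\cdot)$ is nonzero at $a'$, so $V(a)>0$. Let $b>a$ be good. The solutions of $h(y)=h(a)$ in $[a,b]$ are finitely many good points $a=a_0<\dots<a_q\le b$. Step 1 applies to each consecutive pair, and also to $a_q$ and $b$ if these differ. Thus $V(b)\ge V(a)$.

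*Step 3. $V(b)\to0$ along some sequence of good points $b\to\infty$.*

By Lemma 1, one of the two quantile functions tends to infinity. By symmetry we may take it to be $Q$. Let $b$ be the last point at which $Q(y)+e^{-y}$ takes a given large typical value. Then $b$ is good, $b$ tends to infinity with that value, and
$$Q(z)-Q(b)\ge e^{-b}-e^{-z}\qquad(z>b).$$
Fix a good point $y_0$. For $b>y_0$ we obtain
$$\ell^-(b,z)\le\log^+\big(\tilde Q(z)-\tilde Q(y_0)\big)-\log\big(e^{-b}-e^{-z}\big).$$
Integrate against $e^{-Iz}$ over $z>b$. The first term gives the tail of a convergent integral, and the second gives $O(be^{-Ib})$. Both tend to zero.

Steps 2 and 3 contradict each other, which completes the proof of Theorem 2. ∎

## Appendix 3: The zeros of $\chi$

**Lemma 2.** *Let $m\ge2$ and $\xi>0$. The only zero of $\chi$ in $\operatorname{Re}s\ge0$ is $\xi$ if*

*(i) $m\le3$, or*

*(ii) $I,J$ are fixed and $\xi$ is sufficiently small.*

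*There is a non-real zero in $\operatorname{Re}s>0$ if*

*(iii) $I,J$ are fixed, $m\ge4$ and $\xi$ is sufficiently large, or*

*(iv) $\xi$ and $c>1$ are fixed, $J=\lceil cI\rceil$ and $I$ is sufficiently large.*

*Proof of (i).* On $[0,\infty)$ the function $\chi$ is strictly decreasing. By conjugation it remains to consider $\operatorname{Im}s<0$. The argument of $M(s+n\xi)$ is then
$$\varphi_n=\sum_{j=I}^{I+m-1}\arctan\frac{|\operatorname{Im}s|}{j+\operatorname{Re}s+n\xi}.$$
This lies in $(0,3\pi/2)$ and decreases strictly with $n$. If $\varphi_0\le\pi$, Eqn. (5) gives $\operatorname{Im}\chi(s)>0$. If $\varphi_0>\pi$, then $\operatorname{Re}M(s)<0$. Since $|M(s+n\xi)|\le M(n\xi)$, Eqn. (5) then gives $\operatorname{Re}\chi(s)<0$.

*Proof of (ii).* Let $g_0(t)=k(t)/t$, which is integrable since $m\ge2$. We have $0\le\xi g-g_0\le\xi k$ and $k(t)=O(e^{-t})$. Hence, as $\xi\to0$,
$$\xi\chi(s)\to\chi_0(s)=\int_0^\infty g_0(t)(e^{-st}-1)\,dt$$
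uniformly on $\operatorname{Re}s\ge-1/2$. The limit has a simple zero at the origin. Elsewhere in $\operatorname{Re}s\ge0$ it has negative real part, and it tends to $-\int g_0$ at infinity.

Fix a small disc about the origin. For small $\xi$, the function $\chi$ has no zero in the closed right half-plane outside this disc. By Rouché's theorem it has exactly one zero in the disc, and that zero is $\xi$.

*Proof of (iii).* As $\xi\to\infty$, Eqn. (5) gives, locally uniformly in $\operatorname{Re}z>0$,
$$\frac{\xi^m\,\chi(\xi z)}{I(I+1)\cdots(I+m-1)}\to z^{-m}-H(z),\qquad H(z)=\sum_{n\ge1}\big[n^{-m}-(n+z)^{-m}\big].$$
The limit is not identically zero. By Hurwitz's theorem, it suffices to solve $z^mH(z)=1$ in the open first quadrant.

For $\operatorname{Re}z\ge0$ and $z\ne0$, every term of $H$ has positive real part. Using principal logarithms, we may therefore define
$$\Theta(z)=m\log z+\log H(z)-2\pi i$$
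on the quarter annulus $1/A\le|z|\le A$, $0\le\arg z\le\pi/2$.

On the real edge, $\operatorname{Im}\Theta=-2\pi$. The function $H$ is bounded and tends to $\sum n^{-m}$ at infinity. For large $A$, therefore, $\operatorname{Re}\Theta>0$ on the outer arc and $\operatorname{Re}\Theta<0$ on the inner arc.

There remains the imaginary edge $z=iw$. If $m\ge5$, then $\operatorname{Im}\Theta>(m-5)\pi/2\ge0$ along the whole edge. If $m=4$, we split the edge at $w=1$.

- For $0<w\le1$, we have $\operatorname{Im}H(iw)=\sum_n|n+iw|^{-4}\sin\big(4\arctan(w/n)\big)>0$. Hence $\operatorname{Im}\Theta>0$.
- For $w\ge1$, we have $\operatorname{Re}H(iw)>1-\operatorname{Re}(1+iw)^{-4}$. The right side is at least $1$ for $1\le w\le2$, because $\pi\le4\arctan w<3\pi/2$ there. It is at least $24/25$ for $w\ge2$. Hence $w^4|H(iw)|>1$, so $\operatorname{Re}\Theta>0$.

In every case the boundary consists of four consecutive closed arcs, which $\Theta$ maps into the open lower, right, upper and left half-planes in turn. The image winds once round the origin, so $\Theta$ has a zero in the interior. At that zero $z^mH(z)=1$.

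*Proof of (iv).* Let $D$ have density $k$. Then
$$\chi(s)=\Big\langle\frac{e^{(\xi-s)D}-1}{e^{\xi D}-1}\Big\rangle ,$$
and for $\operatorname{Re}s\ge0$ the ratio is bounded in modulus by $|\xi-s|/\xi$. Since $e^{-D}$ is $\mathrm{Beta}(I,J-I-1)$, we have $D\to\log c$ in probability as $I\to\infty$. By bounded convergence and Vitali's theorem,
$$\chi(s)\to\frac{c^{\xi-s}-1}{c^\xi-1}$$
locally uniformly in $\operatorname{Re}s>0$. The limit vanishes at $\xi+2\pi i/\log c$, and Hurwitz's theorem applies. ∎

## Appendix 4: Proof that short elementals characterize the GPD

Span two is covered by Theorem 2, so let $m\ge2$. Let $F$ be regular, have tail parameter $\xi$, and satisfy Eqn. (3).

We use the following standard consequences of Eqn. (2) (de Haan and Ferreira, 2006, Chapter 1). The convergence is locally uniform, and $a(y+1)/a(y)\to e^\xi$. If $\xi<0$ then $Q$ is bounded above, and if $\xi>0$ then $Q(y)\sim a(y)/\xi$. Summing over unit steps also shows that, for large $y$, the left side of Eqn. (2) is at most $Ce^{Ct}$ for all $t\ge0$.

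### The scale function

Take any sequence $y_n\to\infty$, and put
$$Q_n(t)=\frac{Q(y_n+t)-Q(y_n)}{a(y_n)},\qquad \delta=\tfrac12e^{-2|\xi|}.$$
The functions $Q_n(t)-\delta t$ vanish at $0$ and converge uniformly on $[0,2]$ to $p(t)-\delta t$, which is at least $\delta t$.

For large $n$, let $t_n$ be the last point of $[0,2]$ at which $Q_n(t)-\delta t$ takes a chosen typical value in $(0,1/n)$. Then $t_n\to0$, Eqn. (3) holds at $y_n+t_n$, and
$$\delta\min(t,1)\le Q_n(t_n+t)-Q_n(t_n)\le Ce^{C(t+1)}\qquad(t>0).$$
Dominated convergence gives
$$\theta(y_n+t_n)+c_0-\log a(y_n)\to\int_0^\infty k(t)\log p(t)\,dt. \tag{8}$$
The sequence $y_n$ was arbitrary, so $a(y)e^{-\theta y}$ has a finite positive limit $a_\infty$. Since $a(y+1)/a(y)\to e^\xi$, it follows that $\theta=\xi$.

### The case $\xi\le0$

If $\xi<0$, then $F$ and the GPD with parameter $\xi$ are both bounded above, and Theorem 2 applies.

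If $\xi=0$, fix $t>0$. The quantile functions $Q(\cdot+t)$ and $Q$ belong to regular distributions with the same $\Lambda$, and their difference tends to $a_\infty t$. By Lemma 1 it equals $a_\infty t$ everywhere. Hence $Q$ is affine and $F$ is a shifted exponential distribution.

### The case $\xi>0$

Assume that $\xi$ is the only zero of $\chi$ in $\operatorname{Re}s\ge0$. Rescale $F$ so that $a_\infty=\xi$. Then $Q(y)=e^{\xi y}(1+\eta(y))$ with $\eta(y)\to0$. By Eqn. (8), $c_0=\int k(t)\log(e^{\xi t}-1)\,dt$, so Eqn. (4) holds almost everywhere.

Below, $\|\cdot\|$ is the supremum norm on $[T,\infty)$, where $T>0$. Constants depend only on $I$, $J$ and $\xi$.

*Step 1. A linear estimate:*
$$\min_b\|\eta-be^{-\xi y}\|\le C\|L\eta\|. \tag{9}$$

We use the half-line Paley–Wiener theorem (Gripenberg, Londen and Staffans, 1990, Chapter 2, Theorem 4.1). It states that if $f\in L^1(0,\infty)$, $\kappa\neq0$ and $\kappa+\hat f$ has no zero in $\operatorname{Re}s\ge0$, then $1/(\kappa+\hat f)=1/\kappa+\hat f_1$ for some $f_1\in L^1(0,\infty)$.

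The positive integrable function $g_1(t)=\int_0^\infty e^{-\xi u}g(t+u)\,du$ has Laplace transform $\chi(s)/(\xi-s)$. Hence
$$\frac{\xi+s}{\xi-s}\,\chi(s)=\kappa-\hat g(s)+2\xi\,\hat g_1(s)$$
satisfies the hypothesis of the theorem. There is therefore a finite signed measure on $[0,\infty)$ whose transform, multiplied by $\chi(s)$, equals
$$\frac{\xi-s}{\xi+s}=\frac{2\xi}{\xi+s}-1 .$$
Integrating $L\eta(y+t)$ against this measure gives $\|f\|\le C\|L\eta\|$, where now
$$f=2\xi v-\eta,\qquad v(y)=\int_0^\infty e^{-\xi t}\eta(y+t)\,dt .$$
Since $v'=\xi v-\eta$, we have $v'+\xi v=f$, and so $|v(y)-v(T)e^{-\xi(y-T)}|\le\|f\|/\xi$. Thus $\eta=2\xi v-f$ lies within $3\|f\|$ of a multiple of $e^{-\xi y}$. This proves Eqn. (9).

*Step 2. If $\epsilon=\|\eta\|$ is sufficiently small, then*
$$\|L\eta\|\le C\epsilon^{3/2}. \tag{10}$$

No bound on $\eta'$ is available, so the logarithm in Eqn. (4) cannot be expanded at an arbitrary point. We expand it at specially chosen points instead.

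Write $\eta=\bar\eta-w$, where
$$\bar\eta(y)=\frac1\kappa\int_0^\infty g(t)\eta(y+t)\,dt,\qquad w=\frac{L\eta}{\kappa}.$$
Since $m\ge2$, the function $g$ is integrable and of bounded variation. Hence $\bar\eta$ and its Lipschitz constant on $[T,\infty)$ are $O(\epsilon)$. It follows that $\|r_t\bar\eta\|\le C\epsilon$ for all $t>0$, and that $\|w\|\le C\epsilon$.

The function $w$ is locally absolutely continuous and tends to zero. By Eqn. (4) and the inequality $\log(1+r)\le r$, it is non-negative. We may assume that $\|w\|>0$.

Take any typical level $c\in(0,\|w\|)$, and let $y$ be the last point with $w(y)=c$. For all $t>0$ we have $w(y+t)<w(y)$, so $r_tw(y)\le\|w\|$. Therefore $r_t\eta(y)\ge-2C\epsilon\ge-1/2$ when $\epsilon$ is small. In addition, $|r_t\eta(y)|\le\epsilon\,(1+2/(\xi t))$.

For $r\ge-1/2$ we have $r-\log(1+r)\le|r|^{3/2}$. Since Eqn. (4) holds at $y$,
$$\kappa c=\int_0^\infty k(t)\big[r_t\eta(y)-\log(1+r_t\eta(y))\big]\,dt\le\epsilon^{3/2}\int_0^\infty k(t)\Big(1+\frac{2}{\xi t}\Big)^{3/2}dt .$$
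The last integral is finite, because $k(t)=O(t)$ at zero. Letting $c$ increase to $\|w\|$ gives Eqn. (10).

*Step 3. Conclusion.*

Let $\epsilon_T$ be the left side of Eqn. (9), and note that $\epsilon_T\to0$ as $T\to\infty$. Subtracting a multiple of $e^{-\xi y}$ from $\eta$ leaves $r_t\eta$ unchanged. Step 2 may thus be applied after subtracting the minimizing multiple.

Eqns. (9) and (10) now give $\epsilon_T\le C\epsilon_T^{3/2}$ for large $T$, which forces $\epsilon_T=0$ for large $T$. Hence $Q(y)-e^{\xi y}$ is eventually constant, and by Lemma 1 it is constant everywhere. Thus $F$ is a GPD.

This proves Proposition 2(i). Together with the case $\xi\le0$ and Lemma 2(i, ii), it proves Theorem 1(a). ∎

## Appendix 5: Construction of the impostors

The construction follows the Lyapunov–Perron method for stable manifolds. Suppose that $\chi(\alpha+i\omega)=0$ with $\alpha>0$ and $\omega\ne0$. Then $\eta_0(y)=e^{-\alpha y}\cos\omega y$ satisfies $L\eta_0=0$. Eqn. (4) may be written as
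$$L\eta=W(\eta),\qquad W(\eta)=\int_0^\infty k(t)\,\psi(r_t\eta)\,dt,\qquad\psi(r)=r-\log(1+r).$$

For $\beta>0$, let $\mathcal B_\beta$ be the Banach space of real functions $f\in C^2[0,\infty)$ with
$$\|f\|_\beta=\max_{0\le j\le2}\ \sup_{y\ge0}\ e^{\beta y}|f^{(j)}(y)|<\infty .$$
Since $\chi$ has only countably many zeros, we can fix $\beta\in(\alpha,2\alpha)$ such that none lies on the line $\operatorname{Re}s=\beta$.

*Step 1. $L$ has a bounded right inverse $S$ on $\mathcal B_\beta$.*

Wiener's lemma states that a measure $f(t)\,dt-\kappa\delta_0$, with $f\in L^1(\mathbb R)$, $\kappa\ne0$ and nowhere vanishing Fourier transform, has a convolution inverse which is a finite measure (Gripenberg, Londen and Staffans, 1990, Chapter 2, Theorem 4.3).

Apply this to $f(t)=e^{-\beta t}g(t)$, extended by zero for $t<0$, and then remove the exponential weight. We obtain a real signed measure $\pi$ on $\mathbb R$ which is a convolution inverse of $g(t)\,dt-\kappa\delta_0$ and satisfies $\int e^{-\beta t}\,|\pi|(dt)<\infty$.

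Given $f\in\mathcal B_\beta$, extend it to $y<0$ by its quadratic Taylor polynomial at zero, and put
$$Sf(y)=\int f(y+t)\,\pi(dt),\qquad y\ge0 .$$
Then $\|Sf\|_\beta\le C\|f\|_\beta$. Also $LSf=f$ on $[0,\infty)$, since the value of $L\eta$ at $y$ involves $\eta$ only on $[y,\infty)$.

*Step 2. If $\|\eta\|_\alpha$ and $\|\tilde\eta\|_\alpha$ are at most a sufficiently small $d$, then*
$$\|W(\eta)-W(\tilde\eta)\|_{2\alpha}\le Cd\,\|\eta-\tilde\eta\|_\alpha. \tag{11}$$

With primes denoting derivatives in $y$, the definition of $r_t$ gives
$$|r_tf|+|(r_tf)'|\le C\|f\|_\alpha e^{-\alpha y},\qquad|(r_tf)''|\le C(1+1/t)\|f\|_\alpha e^{-\alpha y}.$$
In particular, $r=r_t\eta$ satisfies $|r|\le1/2$ when $d$ is small. The function $\psi(r)$ and its first two $y$-derivatives are
$$\psi(r),\qquad\frac{r\,r'}{1+r},\qquad\frac{(r')^2}{(1+r)^2}+\frac{r\,r''}{1+r}.$$
Each is smooth in $(r,r',r'')$, vanishes to second order at the origin, and is at most linear in $r''$. Replacing $\eta$ by $\tilde\eta$ therefore changes each by at most
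$$C(1+1/t)\,d\,\|\eta-\tilde\eta\|_\alpha\,e^{-2\alpha y}.$$
Since $\int k(t)(1+1/t)\,dt<\infty$, we may differentiate under the integral sign, and Eqn. (11) follows.

*Step 3. The fixed point.*

We have $\|\cdot\|_\alpha\le\|\cdot\|_\beta\le\|\cdot\|_{2\alpha}$ and $W(0)=0$. By Steps 1 and 2, on the ball $\|f\|_\beta\le\epsilon$ the map
$$f\mapsto SW(\epsilon\eta_0+f)$$
has size $O(\epsilon^2)$ and Lipschitz constant $O(\epsilon)$. For small $\epsilon$ it is a contraction of the ball into itself, and so has a fixed point $f$. Then
$$\eta(y)=\epsilon\eta_0(y)+f(y)=\epsilon\,e^{-\alpha y}\cos\omega y+O(e^{-\beta y})$$
solves Eqn. (4) at every $y\ge0$.

*Step 4. The distribution.*

Put $Q(y)=e^{\xi y}(1+\eta(y))$. For $j=0,1,2$,
$$Q^{(j)}(y)=\xi^je^{\xi y}\big(1+O(\epsilon e^{-\alpha y})\big),$$
so $Q$ is increasing and convex when $\epsilon$ is small. It defines a distribution $F$ on $[Q(0),\infty)$ whose density at $Q(y)$ is $e^{-y}/Q'(y)$. This density is positive, bounded, decreasing and continuously differentiable.

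At $x=Q(y)$ we have $1-F(x)=x^{-1/\xi}(1+\eta(y))^{1/\xi}$, which gives Eqn. (6). In particular, $F$ is regular and has tail parameter $\xi$. By Eqn. (4) and Proposition 1, $e_{IJ}(N;F)=\xi$ for every $N\ge J$.

If $F$ were GPD above some threshold, $\eta$ would eventually be a multiple of $e^{-\xi y}$. This is impossible, since $\eta$ changes sign at arbitrarily large $y$.

This proves Proposition 2(ii). Together with Lemma 2(iii, iv), it proves Theorem 1(b, c). ∎
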